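# Worst-case rates of conjugate gradient methods on smooth convex functions: the best parameter and the price of nonnegativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many formulas for the conjugate gradient parameter $\beta_k$ are derived from secant conditions and then truncated at zero to secure global convergence. We ask how good such a parameter can be. The objective is convex with an $L$-Lipschitz gradient, $R$ bounds the initial distance to a minimizer, and the dimension may grow with the number $N$ of iterations.

For exact line searches we determine the optimal order of the error. On one explicit function, every real sequence $(\beta_k)$ leaves an error of at least $10^{-5}LR^2/N$, and a new parameter of variable sign guarantees $2LR^2/N$ on all functions of the class. On a second function, every nonnegative sequence leaves an error of at least $10^{-5}LR^2$.

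The new parameter uses $L$ and the target accuracy. It gives sufficient descent and keeps the rate $O(LR^2/N)$ under every Wolfe line search. In contrast, for a small Armijo constant $\sigma_1$, every deterministic nonnegative rule that guarantees sufficient descent has worst-case error $\Omega(LR^2N^{-O(\sigma_1)})$ over the admissible Wolfe steps.

**Keywords:** Unconstrained optimization, conjugate gradient method, secant condition, sufficient descent, worst-case complexity.

**Mathematics Subject Classification:** 90C25, 90C30, 90C60

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f$ is continuously differentiable, and write $g_k=\nabla f(x_k)$. A conjugate gradient method computes

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$

The step size $\alpha_k>0$ either minimizes $f$ along $d_k$ (an exact line search) or satisfies the Wolfe conditions

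$$f(x_{k+1})-f(x_k)\le\sigma_1\alpha_kg_k^Td_k, \tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma_2g_k^Td_k, \tag{1.5}$$

where $0<\sigma_1<\sigma_2<1$. The directions are often required to satisfy the sufficient descent condition

$$g_k^Td_k\le-\bar c\|g_k\|^2 \tag{1.6}$$

for a constant $\bar c>0$.

Much of the research on these methods concerns the choice of $\beta_k$. Dai and Liao [2] derived a formula from the secant condition in order to use curvature information, and other secant conditions followed [5, 20, 21]. Narushima and Yabe [13] put these formulas into one family and enforced (1.6) by the device of Hager and Zhang [9]. Most of their results for general functions, and all five methods they test, use the truncation $\max\{0,\beta_k\}$. This safeguard goes back to Powell's counterexample [19] and the analysis of Gilbert and Nocedal [7].

Two questions arise from that family. What rate of convergence can the best secant condition give? Is anything lost by the truncation? We study both for convex $f$ with an $L$-Lipschitz gradient and $\|x_0-x^*\|\le R$, where $x^*$ is a minimizer. On this class, the gradient method with step size $1/L$ has error $O(LR^2/N)$ after $N$ iterations. Accelerated methods have error $O(LR^2/N^2)$ [16], also in versions with line searches [4] and in hybrids with conjugate gradient steps [10]. Those methods are not of the form (1.2)–(1.3).

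The published lower bounds known to us concern particular formulas or coefficients fixed in advance. Slow examples for classical formulas appear in Nemirovski and Yudin [15] and Das Gupta et al. [3]. Kuruzov et al. [11] treat exact subspace minimization, including minimization over the plane spanned by $g_k$ and $d_{k-1}$. For the heavy-ball method, Goujaud et al. [8] exclude acceleration with constant coefficients. Ma and Zhang [12] prove a bound $\Omega(N^{-(1+\sqrt5)/2}/\log N)$ for predetermined nonnegative schedules with momentum below one.

This paper treats all parameters at once. The following table gives the best worst-case value of $(f(x_N)-f(x^*))/(LR^2)$.

| Line search | Real $\beta_k$ | Nonnegative $\beta_k$ |
|---|---|---|
| Exact | $\Theta(1/N)$ | $\Theta(1)$ |
| Wolfe | $O(1/N)$ | $N^{-\Theta(\sigma_1)}$ |

In the first row, the hard functions depend only on $N$, $L$ and $R$. The lower bounds therefore hold even if $\beta_k$ is random, uses Hessians, or is chosen with complete knowledge of $f$. In the second row, the worst case is also taken over the Wolfe steps. The lower bound there assumes a small $\sigma_1$ and a deterministic rule that guarantees (1.6) with a fixed $\bar c$.

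All the lower bounds use dimension of order $N$, and they work by carrying the iterates far from $x^*$. They are bounds in terms of the initial distance. We do not claim the same orders in terms of the diameter of the level set or a condition number.

Section 2 recalls the secant-based parameters and introduces a parameter of variable sign. Section 3 establishes its rate of convergence. Section 4 proves the lower bounds.

## 2 Conjugate gradient parameters that generate descent search directions

### 2.1 Parameters based on secant conditions

A secant condition has the form $B_kh_{k-1}=z_{k-1}$, where $B_k$ approximates the Hessian. Put $a^\dagger=1/a$ for $a\ne0$ and $0^\dagger=0$. For $t\ge0$ and $\lambda>1/4$, the parameters of [13] are

$$\beta_k^{DS}=g_k^T(z_{k-1}-th_{k-1})(d_{k-1}^Tz_{k-1})^\dagger-\lambda\|z_{k-1}-th_{k-1}\|^2g_k^Td_{k-1}\{(d_{k-1}^Tz_{k-1})^2\}^\dagger \tag{2.1}$$

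and $\beta_k^{DS+}=\max\{0,\beta_k^{DS}\}$. For arbitrary data, both satisfy (1.6) with $\bar c=1-1/(4\lambda)$ [13, Section 2.2].

Under exact line searches the second term of (2.1) vanishes. If $t>0$, the first term takes every real value as the pair $(h_{k-1},z_{k-1})$ varies. A limit on all secant conditions must therefore be a limit on all real sequences $(\beta_k)$. Such a limit also covers the three-term methods of [14], which reduce to (1.3) when $g_k^Td_{k-1}=0$.

### 2.2 A parameter of variable sign

A line search may move $x_k$ far from the solution. To guard against this, we keep on the search line a second point whose motion the line search does not control. Given numbers $a_k>0$, put

$$\beta_k=\frac{a_{k-1}-\alpha_{k-1}}{a_k}, \tag{2.2}$$

and define $v_0=x_0$ and $v_{k+1}=x_k+a_kd_k$. Then $v_k-x_k=(a_{k-1}-\alpha_{k-1})d_{k-1}$, and (1.3) gives

$$v_{k+1}=v_k-a_kg_k. \tag{2.3}$$

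The parameter (2.2) is negative exactly when the last step has passed $v_k$. Auxiliary sequences of this kind are familiar from the analysis of momentum and line search methods [4, 6]. The choice of $a_k$ below is related to Polyak's step size [17].

Fix a target accuracy $\varepsilon>0$, and set $b_0=0$ and

$$b_k=(a_{k-1}-\alpha_{k-1})g_k^Td_{k-1}=g_k^T(v_k-x_k),\qquad \mu_k=\varepsilon+\frac{\|g_k\|^2}{L}.$$

Call iteration $k$ *regular* if $b_k\ge-\mu_k/4$, and *corrective* otherwise. We choose

$$a_k=\begin{cases}\dfrac{\mu_k/2+2\max\{0,b_k\}}{\|g_k\|^2}&\text{if $k$ is regular},\\[3mm] \dfrac{2^{-k}\sqrt{\varepsilon/L}}{\|g_k\|}&\text{if $k$ is corrective}.\end{cases} \tag{2.4}$$

In both cases $a_k\|g_k\|^2\ge2b_k$. Since $g_k^Td_k=-\|g_k\|^2+b_k/a_k$, we obtain the following lemma.

**Lemma 2.1.** *For any step sizes, the parameter given by (2.2) and (2.4) satisfies (1.6) with $\bar c=1/2$.*

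**Algorithm 2.1.**

**Step 0** Choose $x_0$, $L$ and $\varepsilon$. Set $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise compute $a_k$ by (2.4), and $d_k$ by (1.3) and (2.2).

**Step 2** Find $\alpha_k$ by an exact or a Wolfe line search, and compute $x_{k+1}$ by (1.2).

**Step 3** Increase $k$ by one and return to Step 1.

The point $v_k$ is needed only in the analysis.

## 3 Rate of convergence of the proposed method

The rest of the paper concerns the following class.

**Assumption 3.1.** *The function $f$ is convex on $\mathbb R^n$, its gradient is $L$-Lipschitz, and it has a minimizer $x^*$ with $\|x_0-x^*\|\le R$.*

Write $F_k=f(x_k)-f(x^*)$. We use the standard inequalities [16, Theorem 2.1.5]

$$g_k^T(x_k-x^*)\ge F_k+\frac{\|g_k\|^2}{2L},\qquad \|g_k\|^2\le2LF_k,\qquad F_0\le\frac{LR^2}{2}. \tag{3.1}$$

**Theorem 3.1.** *Let Assumption 3.1 hold, and put $\Lambda=LR^2/\varepsilon$. Suppose that Algorithm 2.1 has $F_N>\varepsilon$.*

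*(i) If the line searches are exact, then $N<2\Lambda$. Hence the choice $\varepsilon=2LR^2/N$ guarantees $F_N\le2LR^2/N$.*

*(ii) If the step sizes satisfy (1.4) and (1.5), then*

$$N\le\frac{35000\,\Lambda}{\sigma_1^2(1-\sigma_2)}.$$

**Proof.** The values $F_k$ decrease, so $F_k>\varepsilon$ for $k\le N$, and $\Lambda>2$. Put

$$T_k=-a_kg_k^Td_k=a_k\|g_k\|^2-b_k .$$

In a regular iteration, $T_k=\mu_k/2+|b_k|\le\frac32a_k\|g_k\|^2$ and $a_k\|g_k\|^2-2b_k\le\mu_k$. In every iteration,

$$T_k\ge\max\{\mu_k/4,\ |b_k|\}. \tag{3.2}$$

For a regular iteration, (2.3) and (3.1) give

$$\begin{aligned}\|v_{k+1}-x^*\|^2-\|v_k-x^*\|^2&=a_k\{a_k\|g_k\|^2-2b_k-2g_k^T(x_k-x^*)\}\\&\le a_k(\varepsilon-2F_k)\le-a_kF_k .\end{aligned} \tag{3.3}$$

**(i)** Here $b_k=0$, so every iteration is regular. Since $a_k\ge1/(2L)$, summing (3.3) gives $N\varepsilon/(2L)<R^2$.

**(ii)** We first count the regular iterations. A corrective iteration has $k\ge1$ and moves $v_k$ by at most $2^{-k}R$. Hence $\|v_k-x^*\|\le2R$ for $k\le N$, and the corrective iterations increase $\|v_k-x^*\|^2$ by at most $4R^2$ in total. In a regular iteration, $a_kF_k\ge a_k\|g_k\|^2/(2L)\ge T_k/(3L)$. Therefore

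$$\sum_{k<N,\ k\text{ regular}}T_k\le15LR^2. \tag{3.4}$$

Each term is at least $\varepsilon/2$, so there are at most $30\Lambda$ regular iterations.

Next put $r_k=\alpha_k/a_k$, and call iteration $k$ *long* if $r_k>1$. By convexity,

$$F_k\le g_k^T(v_k-x^*)-b_k\le2R\|g_k\|+|b_k|.$$

Thus $\|g_k\|\ge F_k/(4R)$ or $|b_k|\ge F_k/2\ge F_k^2/(LR^2)$. In either case (3.2) yields $68T_k\ge\varepsilon+F_k^2/(LR^2)$. Condition (1.4) reads $F_k-F_{k+1}\ge\sigma_1r_kT_k$, so

$$\sum_{k<N}r_k\le\frac{68}{\sigma_1}\int_0^\infty\frac{ds}{\varepsilon+s^2/(LR^2)}\le P:=\frac{107\sqrt\Lambda}{\sigma_1}.$$

In particular, at most $P$ iterations are long.

We have $x_{k+1}=(1-r_k)x_k+r_kv_{k+1}$. Hence iteration $k$ multiplies $\max\{2R,\|x_k-x^*\|\}$ by at most $\max\{1,2r_k-1\}\le e^{r_k}$. Since $\|g_k\|\le LR$ by (3.1), it follows that

$$|b_k|\le4LR^2e^P. \tag{3.5}$$

It remains to count the corrective iterations. If $k$ is not long, then (1.5) gives

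$$b_{k+1}=(1-r_k)a_kg_{k+1}^Td_k\ge-\sigma_2T_k. \tag{3.6}$$

If $k$ is corrective, then $a_k\|g_k\|^2\le2^{-k}\mu_k/2$, and so $T_k\le(1+2^{1-k})|b_k|$.

Divide the corrective iterations into blocks of consecutive indices, beginning a new block whenever the preceding iteration is regular or long. Consider a block with first index $j$ and length $m$. From (3.6) and $\prod_{k\ge1}(1+2^{1-k})<8$ we obtain

$$\frac\varepsilon4<|b_{j+m-1}|\le8\sigma_2^{m-1}|b_j|,\qquad\text{so}\qquad m\le1+\frac{\ln(32|b_j|/\varepsilon)}{1-\sigma_2}.$$

If $j-1$ is not long, then it is regular and $|b_j|\le T_{j-1}$. By (3.4) and $\ln s\le s$, these blocks have total length at most $510\Lambda/(1-\sigma_2)$. There are at most $P$ other blocks, and by (3.5) each has length at most

$$1+\frac{P+\ln(128\Lambda)}{1-\sigma_2}\le\frac{3P}{1-\sigma_2}.$$

Consequently $N\le(540\Lambda+3P^2)/(1-\sigma_2)$, which proves (ii). □

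## 4 Lower bounds for arbitrary parameters

It suffices to construct examples with fixed constants $L_0$ and $R_0$. Replacing $f(x)$ by

$$\frac{LR^2}{L_0R_0^2}\,f\!\left(\frac{R_0}{R}x\right) \tag{4.1}$$

then gives any prescribed $L$ and $R$. This change preserves the parameters $\beta_k$, exactness of the line search, and (1.4)–(1.6).

Both constructions use a form of Nesterov's tridiagonal quadratic [16, Section 2.1.2]. For $\nu>0$ and $\zeta\in\mathbb R^N$, put $\zeta^{(N+1)}=0$ and

$$C(\zeta)=\frac12\sum_{i=1}^N\bigl(\zeta^{(i)}-\zeta^{(i+1)}-\nu\bigr)^2,\qquad S(\zeta)=\sum_{i=1}^N\zeta^{(i)}.$$

The gradient of $C$ is 4-Lipschitz. The function $C$ vanishes only at the point $\zeta^*$ with coordinates $\nu(N+1-i)$.

**Lemma 4.1.** *(i) If only the first $j$ coordinates of $\zeta$ can be nonzero, where $0\le j<N$, then only the first $j+1$ coordinates of $\nabla C(\zeta)$ can be nonzero, and $S(\nabla C(\zeta))=-\nu$.*

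*(ii) With $U=\sqrt{2C(\zeta)}+\nu\sqrt N$, we have $|\zeta^{(1)}|\le N^{1/2}U$ and $|S(\zeta)|\le N^{3/2}U$.*

**Proof.** Put $u_i=\zeta^{(i)}-\zeta^{(i+1)}$. The first coordinate of $\nabla C$ is $u_1-\nu$, and the $i$th is $u_i-u_{i-1}$ for $i\ge2$. Their sum is $\zeta^{(N)}-\nu$. This proves (i).

Part (ii) follows from the Cauchy–Schwarz inequality, because $\|u\|\le U$, $\zeta^{(1)}=\sum_iu_i$ and $S(\zeta)=\sum_iiu_i$. □

### 4.1 Exact line searches

Crowder and Wolfe [1] and Powell [18] showed that a wrong initial direction destroys finite termination on a quadratic. In our example the first line search produces such a direction, and no later choice of $\beta_k$ can repair it quickly.

The obstruction is a conservation law, the discrete form of Kepler's law of areas. Progress that uses the first direction forces two auxiliary coordinates to sweep out a proportional area. The available decrease of $f$ limits that area. Progress that does not use the first direction is limited by the quadratic $C$.

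**Theorem 4.1.** *Let $N\ge1$ and $L,R>0$. For each statement below there are a function on $\mathbb R^{N+3}$ and a point $x_0$ satisfying Assumption 3.1, with bounded level sets and a unique minimizer, for which the statement holds for (1.2)–(1.3) with exact line searches.*

*(i) For all real $\beta_1,\dots,\beta_{N-1}$, we have $F_N\ge10^{-5}LR^2/N$.*

*(ii) For all nonnegative $\beta_1,\dots,\beta_{N-1}$, we have $F_N\ge10^{-5}LR^2$.*

**Proof.** *The function.* Let $\Delta=1/(256N)$ in case (i) and $\Delta=1/256$ in case (ii). Put

$$Z=32N^{3/2},\qquad \delta=\Delta/Z,\qquad \nu=\sqrt\Delta\,N^{-3/2},\qquad \omega=\sqrt{\Delta-\Delta^2}.$$

Let $\psi(\xi)=\xi^2/2$ for $|\xi|\le\delta$, and $\psi(\xi)=\delta|\xi|-\delta^2/2$ otherwise. For $x=(\xi,\eta,\zeta)\in\mathbb R\times\mathbb R^2\times\mathbb R^N$, define

$$Q(x)=\psi(\xi)+\tfrac12\|\eta\|^2+C(\zeta).$$

With $e=(1,0)$, $\eta_1=(-\Delta,\omega)$ and $\eta_0=\eta_1-e$, set

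$$x_0=(-4,\eta_0,0),\qquad p=(1,e/Z,0),$$

$$\bar g=-p-\nabla Q(x_0)=\bigl(\delta-1,\ -\eta_0-e/Z,\ (\nu,0,\dots,0)\bigr).$$

The objective function is

$$f(x)=Q(x)+\tfrac12\max\{0,\ 1+\bar g^T(x-x_0)\}^2. \tag{4.2}$$

It is convex and has bounded level sets. Since $\|\eta_0\|^2=1+3\Delta$, its gradient has Lipschitz constant at most $4+\|\bar g\|^2<7$.

Let $\mathcal D=\{x:\xi\ge0,\ Q(x)\le2\Delta\}$. On $\mathcal D$, Lemma 4.1(ii) applies with $U\le3\sqrt\Delta$, and so

$$\|\eta\|\le2\sqrt\Delta,\qquad \nu|\zeta^{(1)}|\le3\Delta,\qquad \frac\delta\nu|S(\zeta)|\le3N^3\delta\le\frac Z{16}. \tag{4.3}$$

It follows that on $\mathcal D$,

$$1+\bar g^T(x-x_0)\le1-4(1-\delta)+\left(1.01+\tfrac1{32}\right)\left(1.01+\tfrac18\right)+3\Delta<0.$$

Hence $f=Q$ in a neighborhood of $\mathcal D$. The point $x^*=(0,0,\zeta^*)$ lies in $\mathcal D$, so it is the unique minimizer and $f(x^*)=0$. Also $\|x_0-x^*\|^2\le17+4\Delta<18$. We may thus take $L_0R_0^2=126$ in (4.1).

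*The first step.* By construction $d_0=p$. The point $x_0+Zp=(Z-4,\eta_1,0)$ lies in $\mathcal D$, because $\|\eta_1\|^2=\Delta$ and $N\nu^2\le\Delta$. The derivative of $f$ along $p$ at this point is $\delta-\Delta/Z=0$, and $f$ is strictly convex along $p$. This point is therefore $x_1$.

We claim that $\xi>Z/2$ on the polygonal path $x_1,\dots,x_N$. Suppose otherwise. Stop the path at its first point with $\xi=Z/2$, and call this point $x_{m+1}$, shortening $\alpha_m$ if necessary. Then $1\le m<N$. The function $f$ is nonincreasing along the stopped path, so this path lies in $\mathcal D$. In a neighborhood of it,

$$f(x)=\delta\xi-\tfrac12\delta^2+\tfrac12\|\eta\|^2+C(\zeta). \tag{4.4}$$

*Two identities.* Define the linear functional

$$I(\xi,\eta,\zeta)=\xi+\frac\delta\nu S(\zeta).$$

By Lemma 4.1(i) and induction, only the first $k-1$ coordinates of $\zeta_k$ can be nonzero, and $I(g_k)=0$ for $1\le k\le m$. Since $I(d_0)=1$, recurrence (1.3) gives

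$$I(d_k)=\beta_1\cdots\beta_k. \tag{4.5}$$

Write $u\wedge u'=\det(u,u')$ for vectors in $\mathbb R^2$, and let $d_k^\eta$ be the $\eta$-part of $d_k$. We have $\eta_{k+1}=\eta_k+\alpha_kd_k^\eta$ and, by (4.4), $d_k^\eta=-\eta_k+\beta_kd_{k-1}^\eta$. Therefore

$$\eta_{k+1}\wedge d_k^\eta=\eta_k\wedge d_k^\eta=\beta_k\,\eta_k\wedge d_{k-1}^\eta .$$

The initial value is $\eta_1\wedge d_0^\eta=-\omega/Z$. Comparison with (4.5) yields the law of areas

$$\eta_k\wedge(\eta_{k+1}-\eta_k)=-\frac\omega Z\,I(x_{k+1}-x_k),\qquad 1\le k\le m. \tag{4.6}$$

*The contradiction.* On each segment of the stopped path, $f$ is the quadratic (4.4), and its slope at the end of the segment is nonpositive. Hence

$$f(x_k)-f(x_{k+1})\ge\tfrac12\|\eta_{k+1}-\eta_k\|^2,$$

and $\sum_{k=1}^m\|\eta_{k+1}-\eta_k\|^2\le4\Delta$. In case (i), (4.3), (4.6) and the Cauchy–Schwarz inequality give

$$|I(x_{m+1}-x_1)|\le\frac Z\omega\cdot2\sqrt\Delta\cdot\sqrt{4N\Delta}=4Z\sqrt{\frac{N\Delta}{1-\Delta}}<0.26Z.$$

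In case (ii), (4.5) gives $I(x_{m+1}-x_1)\ge0$. In both cases (4.3) implies

$$\xi_{m+1}\ge Z-4-0.26Z-Z/16>Z/2,$$

because $Z\ge32$. This contradiction proves the claim.

Thus $f(x_N)\ge\psi(Z/2)\ge0.49\Delta$. Since $0.49/(256\cdot126)>10^{-5}$, the theorem follows. □

Theorems 3.1(i) and 4.1(i) show that $LR^2/N$ is the optimal order under exact line searches. Theorem 4.1(ii) matches the trivial bound $F_N\le LR^2/2$ up to a constant. It includes the steepest descent method with exact line searches.

### 4.2 Wolfe line searches

For a fixed $\sigma_1$, condition (1.4) forbids the very long first step used above when $N$ is large. It still permits a succession of steps, each of which multiplies the length scale by a constant and removes only a fraction $O(\sigma_1)$ of the error.

By a *rule* we mean a deterministic map that computes $\beta_k$ from the points, function values, gradients, directions and step sizes seen so far. It may depend on $N$, $L$ and $R$. A rule *guarantees* (1.6) if its output satisfies (1.6) for any such data.

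**Theorem 4.2.** *For every $\bar c\in(0,1)$ there are constants $\bar\sigma,c_1,c_2>0$ with the following property. Let $0<\sigma_1\le\bar\sigma$, $\sigma_1<\sigma_2<1$, $N\ge1$ and $L,R>0$. For every rule that gives $\beta_k\ge0$ and guarantees (1.6), there are a function with bounded level sets and a point $x_0$ satisfying Assumption 3.1, in dimension $N+O(\log(2N))$, and step sizes satisfying (1.4) and (1.5), such that*

$$F_N\ge c_1LR^2N^{-c_2\sigma_1}.$$

**Proof.** Put

$$\gamma=\sqrt{1-\bar c},\qquad q=\gamma^{-1/2},\qquad A=\frac{2}{\gamma\bar c(1-\sqrt\gamma)},\qquad \theta=\sigma_1Aq .$$

Take $\bar\sigma=1/(2Aq)$, so that $\theta\le1/2$ and $\sigma_1<1/2$. Let $K$ be the least integer with

$$q^{2K}\ge25A^2N^3/\bar c. \tag{4.7}$$

*The first $K$ steps.* We work in $\mathbb R^{K+1}\times\mathbb R^N$ and denote the second component by $\zeta$. Let $e_{-1},\dots,e_{K-1}$ be an orthonormal basis of the first factor, and let $e_K$ be minus the first coordinate vector of the second.

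Set $x_{-1}=0$ and $x_0=w_{-1}=e_{-1}$. For $0\le k\le K$, we report at $x_k$ the value and gradient

$$f_k=(1-\theta)^k,\qquad g_k=\rho_k\bigl(\gamma w_{k-1}+\sqrt{\bar c}\,e_k\bigr),\qquad\text{where }\rho_k=Af_kq^{-k}.$$

The rule then determines $d_k$. For $k<K$ we put

$$w_k=d_k/\|d_k\|,\qquad x_{k+1}=x_k+q^{k+1}w_k .$$

Inductively, $w_k$ lies in the span of $e_{-1},\dots,e_k$, and so $\|g_k\|=\rho_k$. Condition (1.4) holds because $f_k-f_{k+1}=\sigma_1\rho_kq^{k+1}$. Condition (1.5) holds because $g_{k+1}^Td_k>0$.

For $k\ge1$, nonnegativity and (1.6) give $0\le\beta_k\|d_{k-1}\|\le\gamma\rho_k$. Thus, for $0\le k\le K$,

$$d_k=-\rho_k\bigl(u_kw_{k-1}+\sqrt{\bar c}\,e_k\bigr)\quad\text{with }0\le u_k\le\gamma. \tag{4.8}$$

For $k<K$, it follows that $\|d_k\|\le\rho_k$ and

$$g_k^Tw_k\le-\bar c\rho_k,\qquad m_k:=w_k^Tw_{k-1}\in[-\gamma,0]. \tag{4.9}$$

*The function.* For $0\le i\le K$, define the affine function $l_i(x)=f_i+g_i^T(x-x_i)$. We claim that

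$$l_i(x_j)\le-f_i\qquad(-1\le j\le K,\ j\ne i). \tag{4.10}$$

For $j>i$,

$$g_i^T(x_j-x_i)=g_i^Tw_i\sum_{k=i}^{j-1}q^{k+1}m_{i+1}\cdots m_k .$$

The terms of the sum alternate in sign, and each is at most $q\gamma=\sqrt\gamma$ times the previous one in absolute value. By (4.9), the right-hand side is at most $-\bar c\rho_iq^{i+1}(1-\sqrt\gamma)\le-2f_i$.

For $j<i$, the same argument, starting from the last term, gives

$$g_i^T(x_i-x_j)=\gamma\rho_i\sum_{k=j}^{i-1}q^{k+1}m_{k+1}\cdots m_{i-1}\ge\gamma\rho_iq^i(1-\gamma/q)\ge2f_i .$$

This proves (4.10).

Let

$$\phi_i(s)=\begin{cases}0,&s\le-f_i/2,\\ (s+f_i/2)^2/(2f_i),&|s|\le f_i/2,\\ s,&s\ge f_i/2,\end{cases}$$

and define

$$f(x)=\sum_{i=0}^K\phi_i(l_i(x))+\frac12\sum_{i=1}^N\bigl(\zeta^{(i)}-\zeta^{(i+1)}\bigr)^2+\frac12\max\{0,\|x\|-M\}^2,$$

where $M>\max_{j\le K}\|x_j\|$ is specified below. This function is convex and nonnegative, and its level sets are bounded. Its gradient has Lipschitz constant at most

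$$\sum_{i=0}^K\frac{\rho_i^2}{f_i}+5\le L_0:=\frac{A^2}{1-\gamma}+5 .$$

The points $x_{-1},\dots,x_K$ have $\zeta=0$. By (4.10), $f$ has the reported values and gradients, and $f(0)=0$. We take $x^*=0$ and $R_0=1$.

*The remaining steps.* From iteration $K$ on we use exact line searches. Put $\delta=\gamma\rho_K$ and $\nu=\sqrt{\bar c}\,\rho_K$. Let $\mathcal D$ be the set of points

$$x=x_K+\xi w_{K-1}+(0,\zeta)\quad\text{with}\quad -q^K/4\le\xi\le0\ \text{ and }\ l_K(x)\ge f_K/2 .$$

For $i<K$, the function $l_i$ does not depend on $\zeta$. On $\mathcal D$ its value is a convex combination of $l_i(x_K)\le-f_i$ and $l_i(x_{K-1})\le f_i$, with weight at most $1/4$ on the latter. Hence $l_i\le-f_i/2$ on $\mathcal D$. Apart from its last term, $f$ therefore agrees on $\mathcal D$, in value and gradient, with the quadratic

$$Q(x)=f_K+\delta\xi+C(\zeta)-N\nu^2/2,\qquad \xi=w_{K-1}^T(x-x_K).$$

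Choose $M$ so large that the bounded set $\{x\in\mathcal D:Q(x)\le f_K\}$ lies in the open ball of radius $M$.

Suppose that $N>K$. Follow the path $x_K,\dots,x_N$ until $\xi=-q^K/4$ or $l_K=f_K/2$, if this ever happens. By (4.8) and $\beta_k\ge0$, all directions on this part of the path have a nonpositive $\xi$-component. This part therefore lies in $\mathcal D$, and $f=Q\le f_K$ on it.

As before, Lemma 4.1(i) shows that the functional $I=\xi+(\delta/\nu)S(\zeta)$ vanishes on the gradients at the iterates. Since $I(d_{K-1})>0$ and $\beta_k\ge0$, we have $I(x-x_K)\ge0$ on this part of the path.

Put $E=\delta|\xi|$. The inequality $Q\le f_K$ gives $2C(\zeta)\le N\nu^2+2E$. Lemma 4.1(ii) then yields

$$E\le\frac{\delta^2}{\nu}S(\zeta)\le\frac{\delta^2}{\nu}N^{3/2}\bigl(2\nu\sqrt N+\sqrt{2E}\bigr)\le2N^2\delta^2+\frac{N^3\delta^4}{\nu^2}+\frac E2,$$

and similarly $\nu|\zeta^{(1)}|\le3N\nu^2+E/2$. Using (4.7) and $f_K\le1$, we obtain

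$$E\le\frac{6N^3\rho_K^2}{\bar c}\le\frac6{25}f_K,\qquad |l_K(x)-f_K|\le E+\nu|\zeta^{(1)}|\le\frac{12}{25}f_K .$$

Moreover, $|\xi|=E/\delta\le6q^K/(25\gamma A)<q^K/4$, because $\gamma A\ge2$. Neither stopping event can therefore occur.

The remaining steps are thus exact steps on a quadratic. They satisfy (1.4) and (1.5), and $f(x_N)\ge l_K(x_N)\ge f_K/2$. If $N\le K$, the bound $f(x_N)\ge f_K/2$ is immediate.

Finally, put $\tau=3\ln(1-\theta)/\ln\gamma$. The minimality of $K$ and the scaling (4.1) give

$$F_N\ge\frac{1}{2L_0}\left(\frac{\gamma\bar c}{25A^2}\right)^{\tau/3}LR^2N^{-\tau}. \tag{4.11}$$

Since $\tau\le6Aq\sigma_1/\ln(1/\gamma)\le3/\ln(1/\gamma)$, the theorem follows. □

The constants are meaningful for the settings used in the experiments of [13].

**Corollary 4.1.** *Let $\lambda=2$, $\sigma_1=10^{-4}$ and $\sigma_2=0.1$. Consider $\beta_k^{DS+}$ with any secant pair computed deterministically from the past data. For every $N\ge1$ there are a function satisfying Assumption 3.1 and Wolfe steps for which*

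$$F_N\ge10^{-3}LR^2N^{-0.008}.$$

*These steps also satisfy $0\le g_{k+1}^Td_k\le-\frac14g_k^Td_k$, and hence the approximate Wolfe conditions of [9, 13].*

**Proof.** Here $\bar c=7/8$. Then $A<16$, $L_0<402$, $\theta<0.0027$ and $\tau<0.008$, so (4.11) gives the bound. For $k<K$, (4.9) gives

$$0<\frac{g_{k+1}^Td_k}{-g_k^Td_k}\le\frac{\gamma}{q\bar c}<\frac14 .$$

The later steps are exact. □

The corollary concerns what the line search conditions allow. A particular code may select other steps.

The next result shows that the exponent in Theorem 4.2 has the correct order in $\sigma_1$.

**Proposition 4.1.** *Under Assumption 3.1, the rule $\beta_k=0$ with any Wolfe steps satisfies $F_N=O\bigl(LR^2N^{-\sigma_1/(2+2\sigma_1)}\bigr)$, with a constant depending only on $\sigma_1$ and $\sigma_2$.*

**Proof.** Suppose that $F_N>0$, and put $\Lambda=LR^2/F_N$. Convexity gives $\|g_k\|\ge F_k/\|x_k-x^*\|$. Together with (1.4), this yields

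$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\le1+\frac{F_k-F_{k+1}}{\sigma_1F_k}\le\left(\frac{F_k}{F_{k+1}}\right)^{1/\sigma_1}.$$

Hence $\|g_k\|\ge F_N/(R\Lambda^{1/\sigma_1})$ for $k<N$.

Condition (1.5) implies $\alpha_k\ge(1-\sigma_2)/L$, so each step decreases $f$ by at least $\sigma_1(1-\sigma_2)\|g_k\|^2/L$. Summing and using (3.1), we get $2\sigma_1(1-\sigma_2)N\le\Lambda^{2+2/\sigma_1}$. □

## 5 Conclusion

We have studied the dimension-free worst-case error of conjugate gradient methods on smooth convex functions, measured by the initial distance $R$. With exact line searches, the best possible order is $LR^2/N$. No secant condition, and no other source of information for $\beta_k$, improves on the order of the fixed-step gradient method.

Negative parameters are necessary to reach even that order. With exact line searches, nonnegative parameters admit no dimension-free rate at all. With worst-case Wolfe steps and small $\sigma_1$, the best exponent for deterministic nonnegative rules that guarantee sufficient descent is of order $\sigma_1$, while Algorithm 2.1 has exponent one.

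We have not determined whether a parameter of variable sign can improve on $1/N$ under every Wolfe line search. Algorithm 2.1 was designed for its worst-case bound, and its practical performance has not been tested.

## References

[1] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM Journal of Research and Development*, **16** (1972), 431–433.

[2] Y.H. Dai and L.Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Applied Mathematics and Optimization*, **43** (2001), 87–101.

[3] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[4] Y. Drori and A.B. Taylor, Efficient first-order methods for convex minimization: a constructive approach, *Mathematical Programming*, **184** (2020), 183–220.

[5] J.A. Ford, Y. Narushima and H. Yabe, Multi-step nonlinear conjugate gradient methods for unconstrained minimization, *Computational Optimization and Applications*, **40** (2008), 191–216.

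[6] E. Ghadimi, H.R. Feyzmahdavian and M. Johansson, Global convergence of the heavy-ball method for convex optimization, *Proceedings of the European Control Conference*, 2015, 310–315.

[7] J.C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM Journal on Optimization*, **2** (1992), 21–42.

[8] B. Goujaud, A. Taylor and A. Dieuleveut, Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

[9] W.W. Hager and H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM Journal on Optimization*, **16** (2005), 170–192.

[10] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions, arXiv:2111.11613.

[11] I. Kuruzov, I. Dorofeev and A. Gasnikov, Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

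[12] J. Ma and J. Zhang, A lower bound for the heavy-ball method on smooth convex functions, arXiv:2609.08656.

[13] Y. Narushima and H. Yabe, Conjugate gradient methods based on secant conditions that generate descent search directions for unconstrained optimization, *Optimization Online*, September 2011.

[14] Y. Narushima, H. Yabe and J.A. Ford, A three-term conjugate gradient method with sufficient descent property for unconstrained optimization, *SIAM Journal on Optimization*, **21** (2011), 212–230.

[15] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] B.T. Polyak, Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics*, **9** (1969), 14–29.

[18] M.J.D. Powell, Some convergence properties of the conjugate gradient method, *Mathematical Programming*, **11** (1976), 42–49.

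[19] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Mathematics*, **1066**, Springer, 1984, 122–141.

[20] H. Yabe and M. Takano, Global convergence properties of nonlinear conjugate gradient methods with modified secant condition, *Computational Optimization and Applications*, **28** (2004), 203–225.

[21] W. Zhou and L. Zhang, A nonlinear conjugate gradient method based on the MBFGS secant condition, *Optimization Methods and Software*, **21** (2006), 707–714.
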